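# Market Power of Coalitions in Convex Hull Pricing: A Universal Limit Law

Claude

*Autonomous unpublished manuscript*

**Abstract**—When all generators have the same capacity, market power under convex hull pricing has been reported to be superadditive and nearly linear in the coalition size. In this letter, we ask what happens in a large pool of $n$ random generators with unequal capacities. We show that market power has order $\log n/n$, and that after an explicit scaling its limit law depends on neither the cost nor the capacity distribution. In the limit, a generator that never runs is as powerful as a baseload plant, $k$ colluding generators can gain with probability $k/(k+1)$, and the share of generators with market power is uniform on $[0,1]$. The limiting index is subadditive, and it grows only like $\log\log k$.

## I. Introduction

Start-up costs make the dispatch problem non-convex, so a uniform price usually cannot support the least-cost dispatch. Convex hull pricing (CHP) covers each generator's lost opportunity cost by an uplift payment, and picks the price at which the total uplift is smallest [1]. Sun and Wu [2] measure the remaining market power by the extra profit that a coalition can earn from misreporting its variable costs (see also [3]). For equal capacities, they relate this index to the VCG information rent and argue that it is superadditive. They also plot two curves for a 24-generator system: the share of coalitions that have market power, and the power of a coalition, which looks linear in its size.

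However, it is not known what these curves become in a large market with unequal capacities. Related work simulates strategic bidding under CHP [4], designs other mechanisms that resist collusion [5] or are asymptotically truthful [6], and bounds the duality gap of random markets [7]. The closest results concern the random knapsack problem, whose integrality gap has order $\log^2n/n$ [8], [9] (see [10] for extensions). These results correspond to the size of the total uplift. Market power depends instead on *differences* of the uplift between nearby loads, which are smaller by a factor of $\log n$. We find the joint law of these differences, and from it what appears to be the first limit law for market power under CHP.

Our proof borrows three ideas. We use reduced costs as in [8], the product measure from the theory of random partitions [11], and the Poisson picture of number partitioning, which was proposed in [12] and proved by factorial moments in [13].

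Section II introduces the random pool, and Section III analyzes the bids of a coalition. Section IV gives the limit law and compares it with the case of equal capacities. Section V concludes. All proofs are in the Appendix.

## II. Convex Hull Pricing: A Large Random Pool

A pool of $n$ generators serves a load $y$. Generator $i$ has capacity $G_i$ and cost

$$f_i(g)=s_i\,I(g>0)+v_i\,g,\qquad 0\le g\le G_i. \tag{1}$$

We write $\theta_i=s_i/G_i$ for its start-up cost per MW, and $a_i=v_i+\theta_i$ for its average cost at full output. As in [2], only the variable cost can be misreported. A bid is any real number $\tilde v_i$, or equivalently $\tilde a_i=\tilde v_i+\theta_i$.

The operator chooses a dispatch $(g_i)$ of least bid cost with $\sum_i g_i=y$, breaking ties arbitrarily. The convex hull price is

$$\tilde p=\inf\Big\{p':\ \sum\nolimits_{i:\,\tilde a_i\le p'}G_i\ge y\Big\}. \tag{2}$$

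The uplift raises each generator's as-bid profit to the most it could earn at this price. Hence its true profit is

$$\tilde P_i=G_i(\tilde p-\tilde a_i)^++(\tilde a_i-a_i)\,g_i. \tag{3}$$

Let $P_i$ be this profit when everyone is truthful. The market power index of a coalition $A$ is

$$M(A)=\sup\sum\nolimits_{i\in A}(\tilde P_i-P_i), \tag{4}$$

where the supremum is over the bids of $A$, and all other generators are truthful.

We assume that the triples $(G_i,v_i,\theta_i)$ are i.i.d. and satisfy three conditions.

- **(A1)** $G_i$ is independent of $(v_i,\theta_i)$. It has a bounded density with compact support in $(0,\infty)$.
- **(A2)** $a_i$ has distribution function $\Phi$ and density $\phi$. The load is $y=n\,\mathbb E[G_i]\,\Phi(p_0)$, and $\phi$ is positive and Lipschitz near $p_0$.
- **(A3)** There is $\theta_0>0$ such that $\theta_i>\theta_0$ almost surely, and $\mathbb P(a_i<p_0,\ v_i>p_0-\theta_0-\varepsilon)>0$ for every $\varepsilon>0$.

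Thus $p_0$ is the limiting price, and (A3) says that the smallest start-up costs also occur near the margin. For example, $(v_i,\theta_i)$ may be uniform on $[v_0,v_1]\times[\theta_0,\theta_1]$ with $v_0<p_0-\theta_0<v_1$. The capacities may lie in an arbitrarily short interval. On the exponentially unlikely event that the load cannot be met, we set $M=0$.

The scale of market power will be

$$\delta_n=\frac{3}{\pi^2\,\phi(p_0)\,\mathbb E[1/G_i]}\cdot\frac{\log n}{n}. \tag{5}$$

Logarithms are natural, "whp" means with probability tending to one, and $\Rightarrow$ denotes convergence in distribution. For a vector $u$, we write $u(S)=\sum_{i\in S}u_i$.

## III. Collusive Behavior Analysis

Fix $k$. We call the generators in $K=\{1,\dots,k\}$ *members*, and the others *rivals*. Put $\sigma_i=1$ if member $i$ is inframarginal ($a_i<p_0$), and $\sigma_i=-1$ if it is extramarginal ($a_i>p_0$).

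Normally an inframarginal member runs at capacity and an extramarginal member is off. The rivals then serve $y'=y-\sum_{i\in K:\,\sigma_i=1}G_i$. A member is *flipped* if it is in the other of these two states. When the set $S\subseteq K$ is flipped, the rivals serve $y'+z_S$, where $z_S=\sum_{i\in S}\sigma_iG_i$.

We condition on the members' parameters. Almost surely $a_i\ne p_0$, $\theta_i>\theta_0$, and the $z_S$ are distinct. Constants below may depend on these parameters.

Let $p$ be the convex hull price of the rivals alone at load $y'$. The uplift of generator $j$ at price $p$ and output $g$ is

$$r_j(g)=G_j(p-a_j)^+-\big(pg-f_j(g)\big),$$

and $\tilde r_j$ is the same quantity computed from its bid. Since total output is fixed, minimizing the bid cost is the same as minimizing $\sum_j\tilde r_j(g_j)$. Substituting (1) gives the following.

**Fact 1**: We have $r_j(0)=G_j(p-a_j)^+$, and for $0<g\le G_j$,

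$$r_j(g)=g\,(a_j-p)^++(G_j-g)\big(\theta_j+(p-a_j)^+\big). \tag{6}$$

Let $D_S$ be the least total uplift, at price $p$, with which the rivals can serve $y'+z_S$. Put $\bar D=\max_SD_S$. Let $E_S$, for finite sets $S$ of positive integers, be independent exponential variables of mean one. The next lemma is the main technical step.

**Lemma 1**: We have $p\to p_0$ in probability, $\bar D=O_P(\log^2n/n)$, and

$$\Big(\frac{D_S-D_\emptyset}{\delta_n}\Big)_{S\subseteq K}\ \Rightarrow\ \Big(\log\frac{E_S}{E_\emptyset}\Big)_{S\subseteq K}.$$

Moreover, $|\tilde p-p|=O_P(1/n)$ uniformly over the members' bids.

Moving the price is therefore worth only $O_P(1/n)$, and the larger gains come from the uplift. An inframarginal member can bid slightly above the price and still run. An extramarginal member can bid slightly below the price, stay off, and be paid for an opportunity it never had. Both bids pay as long as no group of members is flipped.

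To express this, for a vector $d=(d_S)$ with $d_\emptyset=0$, define

$$\mathcal W_A(d)=\max\big\{u(B):\ B\subseteq A,\ u\in\mathbb R_+^B,\ u(S)\le d_S\ \text{for all }S\subseteq B\big\}. \tag{7}$$

The choice $B=\emptyset$ has value zero. The constraints have the same form as the core constraints of auction theory [5].

**Lemma 2**: For every $A\subseteq K$,

$$M(A)=\mathcal W_A\big((D_S-D_\emptyset)_S\big)+O_P(1/n).$$

Moreover, whp, $M(A)>0$ if and only if $D_{\{i\}}>D_\emptyset$ for some $i\in A$.

## IV. Limit Law for the Market Power Index

Define $W(A)=\mathcal W_A\big((\log(E_S/E_\emptyset))_S\big)$. Its law depends only on $|A|$.

**Theorem 1**: Assume (A1)–(A3) and fix $k$. As $n\to\infty$,

$$\big(M(A)/\delta_n\big)_{A\subseteq K}\ \Rightarrow\ \big(W(A)\big)_{A\subseteq K},$$

and the indicators of $M(A)>0$ converge jointly to those of $W(A)>0$. This holds conditionally on almost every choice of the members' parameters, and hence also unconditionally.

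The limit ignores the members' costs and capacities, and even whether they run. Several statistics follow in closed form.

**Corollary 1**: Under the same assumptions:

1) For $t\ge0$, $\mathbb P(M(\{i\})>t\delta_n)\to1/(1+e^t)$, whether $i$ is inframarginal or extramarginal.

2) A given coalition of size $k$ has market power with probability tending to $k/(k+1)$.

3) The share of the $n$ generators with $M(\{i\})>0$ converges in distribution to a uniform variable $U$ on $[0,1]$. The share of coalitions of size $k$ with $M(A)>0$ converges in distribution to $1-(1-U)^k$.

4) For disjoint $A,A'\subseteq K$, we have $M(A\cup A')\le M(A)+M(A')+O_P(1/n)$. In addition,

$$\liminf_{n\to\infty}\ \mathbb P\big(M(\{1,2\})<M(\{1\})+M(\{2\})\big)\ge 29/96.$$

Items 2 and 3 give the limit of the first curve in [2], and show that it stays random however large the market is. Item 4 reverses superadditivity to leading order. The next theorem addresses the second curve.

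**Theorem 2**: As $k\to\infty$,

$$W(\{1,\dots,k\})=\log\log k+(1+o_P(1))\log\log\log k,$$

whereas $\max_{i\le k}W(\{i\})=\log\log k+O_P(1)$.

To leading order, a large coalition thus gains no more than its best placed member would gain alone. Equal capacities behave quite differently: the growth is exactly linear, on the smaller scale $1/n$.

**Proposition 1**: Let $G_i\equiv G$ and $y=G\lfloor n\Phi(p_0)\rfloor+x$, with $x\in(0,G)$ fixed. Keep the assumptions on costs in (A2) and (A3). There is a random variable $\Delta_n=O_P(1/n)$ such that whp, for all $A\subseteq K$,

$$M(A)=\Delta_n\cdot\big|\{i\in A:\ a_i<p_0\}\big|.$$

**Remark:** The limits are taken in order, first $n\to\infty$ and then $k\to\infty$. The two scales differ only by a factor of $\log n$, so we make no numerical claim about a system as small as the one in [2].

## V. Concluding Remarks

In this letter, we determine the limit law of market power under CHP in a large random pool. Any spread of capacities satisfying (A1) raises individual market power by a logarithmic factor and extends it to idle generators, while leaving little to gain from collusion. Misreported start-up costs, coalitions that grow with $n$, and multi-period markets are not covered by our proof and remain to be studied.

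## Appendix

### A. Proof of Lemma 1

We use two classical results.

- *Local limit theorem* [14]: for i.i.d. variables with bounded density and finite variance, the density of the standardized sum converges uniformly to the normal density.
- *Renewal theorem* [15]: for i.i.d. positive increments with a density and finite mean, the overshoot of the partial sums over a level tending to infinity converges in total variation to the stationary overshoot law.

We first study an idealized knapsack problem. Put $L=6\pi^{-2}\log n$ and $T=\theta_0/\delta_n$. Let $(\eta_j)$ be a Poisson process of rate $L$ on $(0,\infty)$. Independently, let $(w_j)$ be i.i.d. with a fixed symmetric, bounded, compactly supported density $h$ of variance $\omega^2$. For fixed $\kappa\ge1$, define

$$X_\kappa(t)=\min\big\{\eta(F)+\kappa T\,(w(F)-t):\ F\text{ finite},\ w(F)\ge t\big\}.$$

Given $\eta$, consider the probability measure $Q(F)=e^{-\eta(F)}/Z$ on finite sets, where $Z=\prod_j(1+e^{-\eta_j})$. Under $Q$, the indices $j$ belong to $F$ independently, with probabilities $q(\eta_j)$, where $q(s)=1/(1+e^s)$.

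For integrable and square integrable $\varphi$, the Poisson mean and variance formulas give

$$\sum\nolimits_j\varphi(\eta_j)=L\int_0^\infty\varphi(s)\,ds+O_P(\sqrt L). \tag{8}$$

**Lemma 3**: There is $b=b(\eta)=O_P(L)$ such that, for each fixed $\lambda\in\mathbb R$, the numbers $\ell_\lambda(F)=(b+\lambda-\eta(F))^+/T$ satisfy

$$\sum_F\ell_\lambda(F)=e^\lambda\sqrt{\pi\omega^2L}\,(1+o_P(1)),\qquad \sup_F\frac{\ell_\lambda(F)}{Q(F)}=O_P(L). \tag{9}$$

**Proof:** Let $\mu=\mathbb E_Q\,\eta(F)$ and $\nu=\int_0^\infty s^2q(1-q)\,ds$. Let $\chi$ be the characteristic function of $\eta(F)-\mu$ under $Q$. By (8), the variance of $\eta(F)$ is $\nu L(1+o_P(1))$, and the third absolute central moments of its summands add up to $O_P(L)$. Lyapunov's theorem gives $\chi(s/\sqrt L)\to e^{-\nu s^2/2}$ in probability, for each $s$.

Next, $|\chi(\tau)|^2=\prod_j\big[1-2q(\eta_j)(1-q(\eta_j))(1-\cos\tau\eta_j)\big]$. Averaging over $\eta$,

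$$\mathbb E|\chi(\tau)|^2=\exp\Big(-2L\int_0^\infty q(1-q)(1-\cos\tau s)\,ds\Big)\le e^{-cL\min(\tau^2,1)}$$

for some $c>0$. Indeed, the integral is continuous in $\tau$, positive for $\tau\neq0$, asymptotic to $\nu\tau^2/2$ at zero, and tends to $1/2$ at infinity.

The function $\psi(s)=s^+e^{-s}$ has the integrable Fourier transform $(1+i\tau)^{-2}$. Hence, for every $\beta$,

$$\sqrt L\;\mathbb E_Q\,\psi(\beta-\eta(F))=\frac1{2\pi}\int e^{is(\beta-\mu)/\sqrt L}\,\frac{\chi(-s/\sqrt L)}{(1+is/\sqrt L)^2}\,ds.$$

The expected $L^1(ds)$ distance between the last fraction and $e^{-\nu s^2/2}$ tends to zero. On $|s|\le\sqrt L$ this follows by dominated convergence. On $|s|>\sqrt L$, the fraction contributes $O(\sqrt L\,e^{-cL/2})$. Therefore, uniformly in $\beta$,

$$\sqrt{2\pi\nu L}\;\mathbb E_Q\,\psi(\beta-\eta(F))=e^{-(\beta-\mu)^2/(2\nu L)}+o_P(1). \tag{10}$$

We have $\int_0^\infty\log(1+e^{-s})\,ds=\int_0^\infty s\,q(s)\,ds=\pi^2/12$. By (8), both $\log Z$ and $\mu$ equal $\pi^2L/12+O_P(\sqrt L)$. Also, $\log T=\pi^2L/6+O(\log L)$. It follows that

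$$\zeta:=\frac{\log(T/Z)-\mu}{\sqrt{\nu L}}=O_P(1).$$

Define $b$ by

$$e^b=(T/Z)\,e^{\zeta^2/2}\sqrt{2\pi\nu L}\,\sqrt{\pi\omega^2L}.$$

Then $b=O_P(L)$ and $(b+\lambda-\mu)/\sqrt{\nu L}=\zeta+o_P(1)$. Finally,

$$\ell_\lambda(F)=(Z/T)\,e^{b+\lambda}\,Q(F)\,\psi(b+\lambda-\eta(F)).$$

Summing over $F$ and using (10) gives the first claim. The second follows from $\psi\le1$. ∎

**Lemma 4**: Let $\gamma=\log2-\frac12$ and $\Lambda=e^{-\gamma\mathcal N^2}$, with $\mathcal N$ standard normal. For distinct nonzero $t_1,\dots,t_J$ and real $\lambda_1,\dots,\lambda_J$,

$$\mathbb P\big(X_\kappa(t_\alpha)>b+\lambda_\alpha\text{ for all }\alpha\big)\to\mathbb E\exp\Big(-\frac\Lambda\kappa\sum\nolimits_\alpha e^{\lambda_\alpha}\Big).$$

**Proof:** Let $N_\alpha$ count the sets $F$ with $\eta(F)\le b+\lambda_\alpha$ and

$$w(F)\in\big[t_\alpha,\ t_\alpha+\ell_{\lambda_\alpha}(F)/\kappa\big].$$

The event in question is that all $N_\alpha$ vanish. The intervals have length $O_P(L/T)=o_P(1)$. So, whp over $\eta$, the empty set is never counted, and no set is counted for two values of $\alpha$.

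Condition on $\eta$, and consider a joint factorial moment of the $N_\alpha$ of orders $R_\alpha$, with $R=\sum R_\alpha\geq1$. It is a sum over tuples $(F_1,\dots,F_R)$ of distinct nonempty sets. Each term is the probability that every $w(F_i)$ lies in its assigned interval.

For a nonempty $H\subseteq\{1,\dots,R\}$, let $n_H$ count the indices that belong to $F_i$ exactly when $i\in H$. Put $\pi_H=\int_0^\infty q^{|H|}(1-q)^{R-|H|}ds>0$. Call the tuple *regular* if $|n_H-L\pi_H|\le L^{2/3}$ for every $H$. For large $L$, the sets of a regular tuple are distinct and nonempty.

Under $Q^{\otimes R}$, each $n_H$ is a sum of independent indicators, with mean $L\pi_H+O_P(\sqrt L)$ by (8). By Chernoff's bound, whp the irregular tuples have $Q^{\otimes R}$-measure at most $e^{-cL^{1/3}}$. By (9), the products of the interval lengths, summed over all irregular tuples, are therefore at most

$$O_P(L^R)\,e^{-cL^{1/3}}=o_P(1). \tag{11}$$

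*Regular tuples.* Write $L^{-1/2}(w(F_i))_i=V+V'$, where $V_i$ collects the indices that belong to $F_i$ only. The coordinates of $V$ are independent, so its density converges uniformly to a Gaussian density by the local limit theorem. The vector $V'$ is independent of $V$ and converges weakly to a Gaussian vector.

Since $\int q=\log2$ and $\int q^2=\gamma$, the limiting covariance of $V+V'$ is $\omega^2(\frac12I+\gamma\mathbf 1\mathbf 1^\top)$. Its determinant is $(\omega^2/2)^R(1+2\gamma R)$. Hence the density of $(w(F_i))_i$ equals

$$(\pi\omega^2L)^{-R/2}(1+2\gamma R)^{-1/2}(1+o(1)),$$

uniformly over regular tuples and bounded arguments. By (9) and (11), the contribution of these tuples tends in probability to

$$(1+2\gamma R)^{-1/2}\prod_\alpha(e^{\lambda_\alpha}/\kappa)^{R_\alpha}=\mathbb E\prod_\alpha(\Lambda e^{\lambda_\alpha}/\kappa)^{R_\alpha}. \tag{12}$$

*Irregular tuples.* Choose a maximal subtuple whose indicator vectors are linearly independent, and let $R'$ be its size. We claim that this subtuple is irregular. This is clear if $R'=R$. If $R'<R$, its span contains a nonzero 0–1 vector other than its own indicator vectors. That is impossible for a regular tuple: the indices that lie in just one set force every coefficient to be 0 or 1, and the indices that lie in all sets force the coefficients to sum to at most 1.

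The span contains at most $2^{R'}$ vectors with entries 0 or 1. So each subtuple arises from a bounded number of tuples. Moreover, its $R'$ sums have joint density at most $\|h\|_\infty^{R'}$. To see this, choose $R'$ coordinates on which the indicator vectors form a nonsingular integer matrix, and condition on the other weights. By (11), applied to each $R'\le R$, the irregular tuples contribute $o_P(1)$.

The limits (12) are the factorial moments of variables that, given $\Lambda$, are independent Poisson with means $\Lambda e^{\lambda_\alpha}/\kappa$. Since $\Lambda\le1$, these moments determine the law. Apply the method of moments along subsequences on which all the conditional moments converge almost surely. Averaging over $\eta$ finishes the proof. ∎

We now transfer Lemma 4 to the pool, in three steps.

*Step 1: the merit order near the margin.* Sort the rivals by average cost, and write $a_{(j)}$ and $G_{(j)}$. By (A1), the $G_{(j)}$ are i.i.d. and independent of the costs. Extend them to an infinite i.i.d. sequence. Let $m$ be the first index at which their partial sums reach $y'$, and put $x=y'-\sum_{j<m}G_{(j)}$. Then $m=n\Phi(p_0)+O_P(\sqrt n)$, and whp $p=a_{(m)}$.

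By the renewal theorem, the partial sums beyond $y'/2$ can be coupled to agree whp with a stationary renewal process. We may therefore assume that $(x,G_{(m)})$ has a fixed joint density, and that the $G_{(m+j)}$ with $0<|j|\le\sqrt n$ are i.i.d. copies of $G_i$, independent of this pair.

Write $a_{(j)}=\Phi^{-1}(\Gamma_j/\Gamma_{n-k+1})$, where the $\Gamma_j$ are the points of a unit Poisson process independent of the capacities. Since $m$ depends only on the capacities, the differences $\Gamma_{m+j}-\Gamma_m$ are successive points of a two-sided unit Poisson process, again independent of the capacities. By (A2) and the mean value theorem, $p=p_0+O_P(n^{-1/2})$ and

$$a_{(m+j)}-p=\frac{\Gamma_{m+j}-\Gamma_m}{n\phi(p_0)}\big(1+O_P(n^{-1/2})\big), \tag{13}$$

uniformly in $|j|\le\sqrt n$.

Whatever the members bid, $\tilde p$ lies between the rivals' prices at loads $y-G(K)$ and $y$. The ranks that set these prices differ from $m$ by a bounded amount. Thus (13) gives $|\tilde p-p|=O_P(1/n)$.

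For $0<|j|\le\sqrt n$, put

$$\eta_j=\frac{G_{(m+j)}\,|\Gamma_{m+j}-\Gamma_m|}{n\phi(p_0)\delta_n},\qquad w_j=\operatorname{sign}(j)\,G_{(m+j)}.$$

Extend these to all $j\ne0$ using fresh Poisson points and capacities. Let $h_G$ be the density of $G_i$. By the mapping theorem, the pairs $(\eta_j,w_j)$ form a Poisson process of intensity

$$n\phi(p_0)\delta_n\,\frac{h_G(|w|)}{|w|}\,d\eta\,dw=L\,h(w)\,d\eta\,dw,\qquad h(w)=\frac{h_G(|w|)}{2|w|\,\mathbb E[1/G_i]}.$$

The equality follows from (5). This is exactly the idealized model.

*Step 2: the rivals' knapsack problem.* Describe a commitment of the rivals by the set $F$ on which it differs from the $m-1$ cheapest rivals. Give rival $j$ the cost $\xi_j=G_j|a_j-p|$. Give it the weight $\hat w_j=-G_j$ if its rank is below $m$, and $\hat w_j=G_j$ otherwise. At full output, the commitment has total uplift $\xi(F)$, and exceeds the load $y'+z_S$ by $\hat w(F)-x-z_S$. Define

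$$Y_\kappa(S)=\min\big\{\xi(F)+\kappa\theta_0(\hat w(F)-x-z_S):\ \hat w(F)\ge x+z_S\big\}.$$

The rival of rank $m$ has cost zero. The others within $\sqrt n$ ranks of $m$ have costs $\delta_n\eta_j(1+O_P(n^{-1/2}))$, by (13). Outside this window, the costs in both models are at least of order $\sqrt n/\log n$, in units of $\delta_n$. Those items are not used, because $X_\kappa=O_P(L)$ by Lemmas 3 and 4. Hence

$$Y_\kappa(S)/\delta_n=\min\big\{X_\kappa(x+z_S),\ X_\kappa(x+z_S-G_{(m)})\big\}+o_P(1). \tag{14}$$

*Step 3: partial loading.* By (A3), for each $\varepsilon>0$ there is $c>0$ such that whp some rival has

$$a_j<p_0-c,\qquad v_j>p_0-\theta_0-\varepsilon.$$

We call it an *$\varepsilon$-swing unit*. We claim that, for each fixed $\kappa>1$, whp

$$(1-O(\bar D))\,Y_1(S)\le D_S\le Y_\kappa(S). \tag{15}$$

For the upper bound, take the commitment attaining $Y_\kappa(S)=o_P(1)$. A swing unit is committed, since its $\xi_j$ is bounded away from zero. Turn it down to remove the excess output, which is $o_P(1)$. This adds $p-v_j$ per MW to the uplift, which is at most $\kappa\theta_0$ for small $\varepsilon$. The upper bound follows, and with it $\bar D=O_P(L\delta_n)=O_P(\log^2n/n)$.

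For the lower bound, take a dispatch attaining $D_S$. By (6), each committed rival has $G_j-g_j\le\bar D/\theta_0$. Using (6) again,

$$r_j(g_j)\ge(1-O(\bar D))\,r_j(G_j)+\theta_0(G_j-g_j).$$

Summing, and adding $r_j(0)$ for the other rivals, proves the lower bound.

The $2^{k+1}$ targets in (14) are almost surely distinct and nonzero. Apply Lemma 4 conditionally on $(x,G_{(m)})$, use (14) and (15), and let $\kappa\downarrow1$. We obtain

$$\mathbb P\big(D_S/\delta_n-b>\lambda_S\text{ for all }S\big)\to\mathbb E\exp\Big(-2\Lambda\sum\nolimits_Se^{\lambda_S}\Big).$$

This is the joint survival function of $(\log E_S-\log2\Lambda)_S$, with $\Lambda$ independent of the $E_S$. The common shifts $b$ and $\log2\Lambda$ cancel in the differences, which proves Lemma 1. ∎

### B. Proof of Lemma 2

The statements below hold whp, simultaneously for all bids of $A$. For $i\in K$, put $u_i=\sigma_iG_i(\tilde a_i-p)$. By Fact 1, $\tilde r_i$ equals $u_i^+$ in the member's normal state, and $(-u_i)^+$ when it is flipped. A truthful member has $u_i\le-c_0$, for a constant $c_0>0$.

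Flipping exactly the members with $u_i>0$ makes every member's uplift zero. So the optimal dispatch has total uplift at most $\bar D=o_P(1)$.

*No member is partially loaded.* Suppose $0<g_i<G_i$. By (6), $g_i=G_i-O(\bar D)$ and $\tilde a_i\le p+O(\bar D)$. Hence $\tilde v_i\le p_0-\theta_i+o_P(1)$. Take an $\varepsilon$-swing unit $j$ with $\varepsilon<\min_{i\in K}(\theta_i-\theta_0)$. Then $\tilde v_i<v_j$. Also, $j$ is running, because $r_j(0)>\bar D$. Moving a little output from $j$ to $i$ lowers the bid cost, a contradiction.

The members' dispatch is thus described by a flipped set $S$. Its total uplift is $D_S-u(S)+\sum_{i\in K}u_i^+$, so the operator minimizes $D_S-u(S)$.

*Flips do not pay.* A truthful member is never flipped, since $c_0>\bar D$. If all $u_i<0$, then (2) gives $\tilde p=p$. In particular, $P_i=G_i(p-a_i)^+$. By (3) and Lemma 1, for any bids,

$$\tilde P_i-P_i=\tilde r_i(g_i)-r_i(g_i)+O_P(1/n). \tag{16}$$

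A flipped member has $r_i(g_i)\ge c_0$. So if any member is flipped, the coalition gains at most $\bar D-c_0+O_P(1/n)<0$.

*Upper bound.* If no member is flipped, then

$$u(S)\le D_S-D_\emptyset\quad\text{for all }S\subseteq K. \tag{17}$$

By (16), the gain is $\sum_{i\in A}u_i^++O_P(1/n)$. Taking $B=\{i\in A:u_i>0\}$ in (7) gives the upper bound.

*Lower bound.* By Lemma 1, $n|D_S-D_\emptyset|\to\infty$ in probability for $S\ne\emptyset$. Let $(B,u)$ attain (7). Then $D_S>D_\emptyset$ for all nonempty $S\subseteq B$. Let the members of $B$ submit the bids corresponding to $(1-\varepsilon)u_i$, and let the others be truthful. Then (17) is strict for all nonempty $S\subseteq B$, so nobody is flipped. Letting $\varepsilon\downarrow0$ gives the lower bound.

*Positivity.* Suppose $D_{\{i\}}>D_\emptyset$ for some $i\in A$. This difference dominates the error $O_P(1/n)$, so $M(A)>0$. Otherwise, $D_{\{i\}}<D_\emptyset$ for all $i\in A$, and (17) forces all $u_i<0$. The price is then exactly $p$, and by (3) every member earns exactly $P_i$. Hence $M(A)=0$. ∎

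### C. Proofs of Theorem 1 and Corollary 1

For a fixed $B$, the linear program in (7) is feasible exactly when $d_S\ge0$ for all $S\subseteq B$. Its value is continuous on that region. Thus $\mathcal W_A$ is continuous wherever $d_S\ne0$ for all nonempty $S$, which holds almost surely in the limit. It is also positively homogeneous, and it is positive exactly when $d_{\{i\}}>0$ for some $i\in A$. Theorem 1 now follows from Lemmas 1 and 2 and the continuous mapping theorem.

For item 1, note that $W(\{i\})=(\log(E_{\{i\}}/E_\emptyset))^+$ and $\mathbb P(E_{\{i\}}>e^tE_\emptyset)=1/(1+e^t)$.

For item 2, $W(K)=0$ exactly when $E_\emptyset$ is the largest of $E_\emptyset,E_{\{1\}},\dots,E_{\{k\}}$. This has probability $1/(k+1)$.

For item 3, by symmetry, the $l$-th moment of the share equals

$$\mathbb P\big(M(\{1\})>0,\dots,M(\{l\})>0\big)+O(1/n).$$

This tends to the probability that $E_\emptyset$ is the smallest of $l+1$ i.i.d. variables, which is $1/(l+1)=\mathbb E[U^l]$. By Lemma 2, whp a given coalition has market power exactly when one of its members does. The expected share of exceptional coalitions is therefore $o(1)$, and the second claim follows.

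For item 4, restricting a feasible pair $(B,u)$ to $A$ and to $A'$ shows that $\mathcal W_{A\cup A'}\le\mathcal W_A+\mathcal W_{A'}$. For $A=\{1\}$ and $A'=\{2\}$, the limiting inequality is strict exactly when

$$E_{\{1\}}>E_\emptyset,\qquad E_{\{2\}}>E_\emptyset,\qquad E_{\{1,2\}}<E_{\{1\}}E_{\{2\}}/E_\emptyset.$$

Substituting $E_{\{i\}}=t_iE_\emptyset$, this event has probability

$$\frac13-\int_1^\infty\!\!\int_1^\infty\frac{2\,dt_1\,dt_2}{(1+t_1)^3(1+t_2)^3}=\frac13-\frac1{32}=\frac{29}{96}.$$

The portmanteau theorem completes the proof. ∎

### D. Proof of Theorem 2

Condition on $E_\emptyset=e_0>0$, and put $\rho=\log\log k$. The claim about single members follows from $\max_{i\le k}E_{\{i\}}=\log k+O_P(1)$.

*Upper bound.* Let $l=\lceil2\rho/\log2\rceil$, so that $2^l\ge\log^2k$. A set $B$ is feasible in (7) only if $E_S\ge e_0$ for all $S\subseteq B$. The expected number of such sets of size $l$ is at most $k^l\exp(-e_0(2^l-1))$, which tends to zero. So whp every feasible $B$ has fewer than $l$ elements.

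There are at most $k^l$ sets of that size, and whp they all have $E_B\le2l\log k$. Hence

$$W(K)\le\log(2l\log k/e_0)=\rho+\log\rho+O(1).$$

*Lower bound.* Now let $l=\lfloor\rho/(4\log\rho)\rfloor$, and define $t$ by $e_0t^l=\frac l4\log k$. For large $k$, we have $t\ge e^{\rho/l}\ge\rho^4$. It suffices to find a set $B$ of size $l$ with

$$E_S\ge e_0\,t^{|S|}\quad\text{for all nonempty }S\subseteq B. \tag{18}$$

Indeed, $u_i=\log t$ is then feasible, and its value is $l\log t=\rho+(1+o(1))\log\rho$.

The thresholds in (18), summed over the proper subsets of $B$, are at most

$$e_0\big((1+t)^l-t^l\big)\le\frac{2l}{t}\,e_0t^l\le\frac14\log k.$$

Choose $l$ disjoint groups in $K$, each of size $\lfloor k/l\rfloor$. Fix $i_1,\dots,i_{j-1}$, one from each of the first $j-1$ groups. Call $i_j$ in group $j$ an *extension* if (18) holds for all $S\subseteq\{i_1,\dots,i_j\}$ with $i_j\in S$ and $|S|<l$.

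These events are independent for different $i_j$, and each has probability at least $k^{-1/4}$. By Chernoff's bound, there are at least $\sqrt k$ extensions, except with probability $e^{-\sqrt k}$. There are at most $lk^l$ initial sequences, so whp this holds for all of them.

Hence at least $k^{l/2}$ sets $B$ of size $l$ satisfy (18) for every proper subset. Their variables $E_B$ have not yet been examined. Each exceeds $e_0t^l$ independently with probability $k^{-l/4}$, so whp one of them does. ∎

### E. Proof of Proposition 1

We keep the earlier notation. Now $y'=(m-1)G+x$ with $m$ deterministic, and (13) and the bound on $|\tilde p-p|$ still hold. Let $d(j)$ be the rivals' least uplift at price $p$ and load $y'+jG$, so that $D_S=d(z_S/G)$.

Lemma 2 of [2] states that, with equal capacities, the least costs at loads $y$ and $y-G$ differ by an amount between the $(l-1)$-th and the $l$-th smallest of the $f_i(G)$, where $l=\lceil y/G\rceil$. For the rivals, this reads

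$$G(a_{(m+j-1)}-p)\le d(j)-d(j-1)\le G(a_{(m+j)}-p).$$

So $d$ is convex, $\Delta_n:=d(1)-d(0)\ge0$, and the $D_S$ differ by $O_P(1/n)$. Committing the $m$ cheapest rivals and turning down a swing unit gives $\bar D\le\theta_0(G-x)+o_P(1)$.

Consider an optimal dispatch for any bids. By concavity, we may assume that at most one rival is partially loaded. Every swing unit runs, since otherwise it could replace a fully loaded rival of higher average cost.

Suppose member $i$ has $0<g_i<G$. Every dispatch leaves at least $G-x$ of committed capacity unused. By (6), the total uplift is at least

$$\theta_0(G-x)+(\theta_i-\theta_0)(G-g_i)+g_i(\tilde a_i-p)^+.$$

It is also at most $\bar D$. Hence $g_i=G-o_P(1)$ and $\tilde a_i\le p+o_P(1)$. Moving output from a swing unit to $i$ gives a contradiction, as in Appendix B.

The members' total uplift is therefore at most $\bar D-\min_SD_S=O_P(1/n)$. As before, truthful members are not flipped, and flips do not pay.

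Without flips, (17) gives $u_i\le\Delta_n$ for each inframarginal member. These members and the $m$ cheapest rivals cover the load, so $\tilde p\le p+\Delta_n/G$. By (3), each inframarginal member gains $G(\max(\tilde p,\tilde a_i)-p)\le\Delta_n$.

An extramarginal member gains nothing. If it had $\tilde a_i<\tilde p$ while off, then by (2) at least two running generators would bid at least $\tilde p$. One of them is fully loaded, and replacing it by $i$ would lower the bid cost.

Conversely, suppose $\Delta_n>0$. Let every inframarginal member of $A$ bid $u_i=(1-\varepsilon)\Delta_n$, and let the others be truthful. Convexity gives $d(j)-d(0)\ge j\Delta_n$, so nobody is flipped. Each of these members gains at least $(1-\varepsilon)\Delta_n$, and we let $\varepsilon\downarrow0$. ∎
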